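# Approximation Schemes for Rare Failure Probabilities and the Flexibility Index of Subharmonic Polynomial Systems of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Approximation schemes are derived for process models of bounded treewidth whose inequalities are linear in the controls, with constant coefficients, and are subharmonic polynomials of fixed degree in the uncertain parameters. A quadratic is subharmonic if its Hessian has non-negative trace, which is weaker than the diagonal condition of Jiang, Chen and Grossmann and allows nonvertex critical points. For normal parameters with a well-conditioned precision matrix that respects the sparsity of the model, the probability *p* that no feasible control exists is estimated to relative error ε whenever *p* ≥ α. The algorithm is randomized, and its time is polynomial in the model size, 1/ε and log(1/α). For two-sided deviations of comparable size, the flexibility index has a deterministic fully polynomial approximation scheme. Neither algorithm relaxes a constraint or needs well-conditioned constraints. Conversely, if shifted, scaled and reflected copies of any one polynomial that is not subharmonic are allowed as terms, both quantities are NP-hard to approximate within exponential factors at constant treewidth.

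**Topical heading:** Process Systems Engineering

**Keywords:** flexibility index, stochastic flexibility, quadratic systems, rare events, treewidth

## Introduction

Flexibility analysis asks how much uncertainty a plant can absorb by adjusting its controls. The plant is modeled by inequalities

$$f_j(d,z,\theta)\le 0,\qquad j\in J=\{1,\dots,m\},\tag{1}$$

in the design variables $d$, the controls $z$ and the uncertain parameters $\theta\in\mathbb R^n$. We measure $\theta$ from its nominal value. The design is fixed and omitted from the notation except in Corollary 1. The feasible region is

$$R=\{\theta\mid \text{some } z \text{ satisfies Eq. (1)}\}.\tag{2}$$

Two measures of this region are standard. Given expected deviations $\Delta\theta^\pm$, the flexibility index of Swaney and Grossmann [1] is

$$F=\sup\{\delta\ge0\mid T(\delta)\subseteq R\},\qquad T(\delta)=\{\theta\mid -\delta\Delta\theta^-\le\theta\le\delta\Delta\theta^+\},\tag{3}$$

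with $F=0$ if $0\notin R$. For random $\theta$, the stochastic flexibility [2,3] is $1-p$, where

$$p=\Pr(\theta\notin R)\tag{4}$$

is the failure probability. A reliable plant has a very small $p$, so the relative error of an estimate is what matters.

Grossmann and Floudas [4] computed $F$ by a mixed-integer program over active sets, and Zhang et al. [5] gave a dual formulation for linear systems. Jiang, Chen and Grossmann [6] extended the dual approach to inequalities that are quadratic in $\theta$ with non-negative Hessian diagonals. They showed that such systems have vertex solutions, and they obtained a finite algorithm with mixed-integer master problems. None of these methods comes with a polynomial bound on its running time. For the related problem of scaling a zonotope into a convex body, the known polynomial algorithms lose a factor that grows with the dimension [7].

The failure probability is usually computed by quadrature, whose cost is exponential in $n$, or by Monte Carlo sampling, whose cost is proportional to $1/p$. Importance sampling avoids this cost when the failure event is a union of explicitly listed simple events [8,9]. With controls, however, the list can be exponentially long. Blanchet et al. [10] gave estimators for a class of linear programs on distribution networks that are asymptotically efficient as the event becomes rarer in a fixed network.

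Large process models are sparse, and treewidth is the usual measure of such structure. Bienstock and Muñoz [11] approximated polynomial programs of bounded treewidth in polynomial time, allowing each constraint to be violated by a small multiple of its coefficient norm. Del Pia and Khajavirad [12] studied exact algorithms for box-constrained quadratic programs, which have no controls. These results do not bound the relative error in $F$ or $p$, since a small violation can change either by an arbitrary factor.

In this work, we approximate both measures to any relative accuracy for systems of bounded treewidth that are linear in $z$ and are subharmonic polynomials of fixed degree in $\theta$. For $p$, the parameters are normal with a sparse, well-conditioned precision matrix, and the time depends polynomially on the logarithm of the smallest probability to be resolved. For $F$, the deviations are two-sided and of comparable size. To our knowledge, neither guarantee has been published for this class. We also show that every polynomial term that is not subharmonic generates a class in which approximation is NP-hard. The diagonal condition of [6] thus has a second meaning: it is the scale-invariant form of the condition that makes sparse quadratic systems tractable.

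The method starts from the dual viewpoint of [5,6] and discretizes along a tree decomposition as in [11]. It also uses a Remez inequality [13], barycentric spanners [14], and approximate counting for tree automata [15]. The two new steps are a Harnack-type bound for certificates of infeasibility and an exact repair of rounded certificates.

The next section states the problem and the main theorems. The algorithms are then developed, followed by examples and conclusions.

## Problem statement

We consider systems with rational coefficients of the form

$$f_j=g_j(\theta)+b_j^Tz\le0,\qquad g_j(\theta)=\sum_{\beta\in H}a_{j\beta}\theta^\beta,\qquad j\in J.\tag{5}$$

The set $H$ indexes monomials of degree at most a fixed $r\ge2$. It includes the constant monomial and $\theta_1,\dots,\theta_n$. The system is *subharmonic* if

$$\nabla^2g_j=\sum_i\frac{\partial^2g_j}{\partial\theta_i^2}\ge0\quad\text{on }\mathbb R^n,\qquad j\in J.\tag{6}$$

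For $g_j=\theta^TQ_j\theta+a_j^T\theta+c_j$, this means $\operatorname{tr}Q_j\ge0$, whereas [6] requires $q_{jii}\ge0$ for every $i$. Equations that are multilinear in $\theta$ are allowed as pairs of inequalities. State variables that enter linearly are counted among the controls.

The *model graph* has a vertex for each inequality, each control and each monomial. An inequality is adjacent to its controls and its nonconstant monomials. A nonlinear monomial is adjacent to the parameters $\theta_i$ that it contains.

Let $N$ be the number of vertices and let $w\ge1$ bound the treewidth. Thus there is a tree of *bags*, each with at most $w+1$ vertices, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. We take this decomposition as given, since one of width $2w+1$ can be found in time $2^{O(w)}N$ [16]. The bit length of the data is $L$. Implied constants may depend on $r$.

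**Theorem 1.** Let system (5) be subharmonic. Let $\theta$ be normal with mean zero and rational precision matrix $\Omega$, where $I\preceq\Omega\preceq\kappa I$. Include in $H$, and hence in the model graph, every monomial $\theta_i\theta_k$ with $\Omega_{ik}\ne0$. Given $\varepsilon,\alpha,\eta\in(0,1/2)$, a randomized algorithm returns $\hat p$ such that

$$|\hat p-p|\le\varepsilon\max\{p,\alpha\}$$

with probability at least $1-\eta$. Its running time is

$$\left(\frac{N\kappa\log(1/\alpha)}{\varepsilon}\right)^{O(w)}\operatorname{poly}\big(L,\log(1/\eta)\big).$$

**Theorem 2.** Let system (5) be subharmonic, and let all deviations $\Delta\theta_i^\pm$ be rationals in $[1/\kappa,1]$. Given $\varepsilon\in(0,1/2)$, a deterministic algorithm either recognizes that $F=0$ or $F=\infty$, or returns bounds

$$(1-\varepsilon)F^U\le F^L\le F\le F^U$$

and an infeasible point of $T(F^U)$. Its running time is $(N\kappa/\varepsilon)^{O(w)}\operatorname{poly}(L)$.

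The number $\kappa$, taken to be an integer, describes only the uncertainty. Under the diagonal condition of [6], each parameter can be rescaled separately, so $\kappa=O(1)$ for independent parameters or symmetric deviations. For quadratic systems, moving the origin to the nominal point at most triples the bag sizes: it suffices to add to each bag the parameters of its monomials.

**Theorem 3.** The following statements hold with unit deviations and independent standard normal parameters.

(a) Let $\phi$ be a fixed rational polynomial in $\ell$ variables that is not subharmonic. A *copy* of $\phi$ is a function $\phi\big(u+t(\pm\theta_{i_1},\dots,\pm\theta_{i_\ell})\big)$ with distinct indices, $u\in\mathbb Q^\ell$ and $t\in\mathbb Q$. Consider systems (5) in which each $g_j$ is an affine function plus a non-negative combination of copies of $\phi$. For some constant $w$ depending only on $\phi$, it is NP-hard to distinguish $F\le1$ from $F\ge2^n$. With $\alpha$ given in binary, it is also NP-hard to distinguish $p\ge\alpha$ from $p\le2^{-n}\alpha$.

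(b) Computing $F$ exactly is NP-hard for linear systems with $w=4$.

(c) Under the randomized exponential time hypothesis [17], the exponent $O(w)$ in Theorems 1 and 2 cannot be replaced by $o(w)$, even for linear systems.

*Proof.* See Appendix D.

Copies of a subharmonic polynomial are subharmonic. Hence these theorems classify every finite library of polynomial terms. If all its members are subharmonic, both schemes apply at bounded treewidth. Otherwise, both approximation problems are NP-hard. If the arguments of a quadratic term may also be scaled separately, its trace stays non-negative exactly when its diagonal is non-negative, which is the condition of [6].

The following property takes the place of the vertex property. For $\rho\ge1$ and $0<s\le1$, define

$$\gamma=\frac1{16}\left(\frac{s}{64r^2n^2\rho}\right)^r.\tag{7}$$

**Proposition 1.** Let $g$ be a subharmonic polynomial of degree at most $r$ with a coefficient of absolute value at least $1/2$. If $\|\theta\|_\infty\le\rho$ and $g(\theta)\ge-\gamma$, then $g\ge\gamma$ on at least a fraction $\gamma$ of the Euclidean ball of radius $s$ centered at $\theta$.

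*Proof.* See Appendix A.

## New algorithms for the failure probability and the flexibility index

### Basic idea

Let $A=(a_{j\beta})$, and let $B$ have rows $b_j^T$. A *certificate* is a vector $v=(\lambda,y)$, indexed by $E=J\cup H$, such that

$$\lambda\ge0,\qquad Mv=0,\qquad M=\begin{pmatrix}B^T&0\\A^T&-I\end{pmatrix}.\tag{8}$$

Its polynomial

$$g_y(\theta)=\sum_\beta y_\beta\theta^\beta=\sum_j\lambda_jg_j(\theta)$$

is subharmonic. By the Farkas lemma, $\theta\notin R$ if and only if $g_y(\theta)>0$ for some certificate.

Call a certificate *basic* if it lies on an extreme ray of the cone (8) and $\|y\|_\infty=1$. Basic certificates suffice to describe $R$. There are at most $2^m$ of them, since different extreme rays have different supports in $\lambda$. By Cramer's rule, we can compute $U=2^{\operatorname{poly}(L)}$ such that their nonzero entries have absolute values in $[1/U,U]$. They therefore belong to the polytope

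$$P=\{(\lambda,y)\mid Mv=0,\ 0\le\lambda\le U,\ \|y\|_\infty\le1\}.\tag{9}$$

We normalize $y$ because the usual normalization $\sum_j\lambda_j=1$ can hide infeasibility. For example, take a small $c>0$ and the inequalities

$$z_1+z_2\le0,\qquad -z_1-(1-c)z_2\le0,\qquad\theta-z_2-1\le0.$$

Their feasible region is $\theta\le1$, but the usual feasibility function is $c(\theta-1)/(2+c)$. Any fixed additive tolerance accepts arbitrarily large $\theta$ as $c\to0$.

We will describe certificates by rounded data that can be checked locally on a tree, and show that every such description is close to an exact certificate. This detects the points where some $g_y$ is almost positive. By Proposition 1, each such point has many infeasible neighbors, which turns the additive error into a relative error in $p$ and $F$.

### Subproblem

For $S\subseteq E$, let $v|_S$ be $v$ with its entries outside $S$ set to zero, and put $\sigma_S(v)=M(v|_S)$. A parameter is *shared* at $S$ if it occurs both in a monomial in $S$ and in a monomial outside $S$.

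**Proposition 2.** One can construct in polynomial time a rooted binary tree with leaf set $E$ and fewer than $2N$ nodes that has the following property. If a node is identified with the set $S$ of leaves below it, then $\sigma_S(\ker M)$ has dimension at most $w+2$, and at most $r(w+1)$ parameters are shared at $S$.

*Proof.* See Appendix B.

The subproblem at node $S$ chooses coordinates for $\sigma_S(P)$. Let $k_S\le\min\{w+2,N\}$ be the dimension of its linear span. We seek points $u^{S,1},\dots,u^{S,k_S}\in P$ whose images form a basis of this span and satisfy

$$\sigma_S(v)=\sum_l t_{S,l}(v)\,\sigma_S(u^{S,l}),\qquad t_S(v)\in[-2,2]^{k_S},\qquad\forall v\in P.\tag{10}$$

This is an approximate barycentric spanner, and it is found as in [14]. First build a basis from images of vertices of $P$, by maximizing and minimizing linear functionals that vanish on the span obtained so far. Then, while some vertex $v$ has $|t_{S,l}(v)|>2$, replace $u^{S,l}$ by $v$. Each replacement more than doubles the absolute determinant of the basis. Since the vertices have polynomial bit length, $\operatorname{poly}(L)$ linear programs suffice.

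### Master problem

Fix an integer $\rho\ge1$ and a rational $s\in(0,1]$, and let $\gamma$ be given by Eq. (7). Choose a mesh $h$ such that $1/h$ is an integer and

$$h\le\frac{\gamma}{9rN^3\rho^r}.\tag{11}$$

The *grid* is $h\mathbb Z^n\cap[-\rho,\rho]^n$. Divide each cube $[-2,2]^{k_S}$ into closed cells of side $h$.

A *pattern* assigns a cell $Z_S$ to each node and a number $\hat y_\beta\in h\mathbb Z$ to each monomial, subject to three conditions:

1. For each inner node $S$ with children $S'$ and $S''$, some $v\in P$ has $t_S(v)\in Z_S$, $t_{S'}(v)\in Z_{S'}$ and $t_{S''}(v)\in Z_{S''}$.
2. For each leaf $e$, some $v=(\lambda,y)\in P$ has $t_e(v)\in Z_e$ and, if $e$ is a monomial $\beta$, also $|y_\beta-\hat y_\beta|\le h$.
3. $\|\hat y\|_\infty=1$.

Conditions 1 and 2 are linear programs, and their solutions $v$ may differ from node to node. For a grid point $\hat\theta$, the master problem is

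$$\hat\psi(\hat\theta)=\max_{\text{patterns}}\ \sum_{\beta\in H}\big\lfloor\hat y_\beta\hat\theta^\beta\big\rfloor_h,\tag{M}$$

where $\lfloor\cdot\rfloor_h$ rounds down to a multiple of $h$. Its value is $-\infty$ if no pattern exists.

### Properties of the master problem

**Proposition 3.** For every pattern, there is an exact certificate $(\lambda,y)$ with $\|y-\hat y\|_\infty\le3N^2h$.

*Proof.* Let $v^S\in P$ be the vector supplied by condition 1 or 2 at node $S$. Define $\bar v$ by $\bar v_e=(v^e)_e$ for each leaf $e$. Its $\lambda$-part is non-negative, and its $y$-part is within $h$ of $\hat y$.

Write $S^+$ for the parent of $S$. At an inner node we have $\sigma_S=\sigma_{S'}+\sigma_{S''}$, and at the root $\sigma_E(v^E)=0$. The following sum therefore telescopes:

$$\sum_{S\ne E}\big[\sigma_S(v^S)-\sigma_S(v^{S^+})\big]=\sum_{e\in E}\sigma_e(v^e)=M\bar v.$$

Both $t_S(v^S)$ and $t_S(v^{S^+})$ lie in $Z_S$. Hence

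$$M\bar v=\sum_{S\ne E}\sum_l\tau_{S,l}\,\sigma_S(u^{S,l}),\qquad|\tau_{S,l}|\le h.\tag{12}$$

We cancel each term $\tau\sigma_S(u)$ of Eq. (12) separately. If $\tau<0$, add $|\tau|\,u|_S$ to $\bar v$. If $\tau>0$, add $\tau\,u|_{E\setminus S}$. Since $Mu=0$, the added vector has image $-\tau\sigma_S(u)$ in both cases. Since $u\in P$, its $\lambda$-part is non-negative and its $y$-part has norm at most $h$.

After at most $2N^2$ additions we obtain a solution of Eq. (8), whose $y$-part is within $(1+2N^2)h$ of $\hat y$. ■

The bound does not involve $A$, $B$ or $U$. This is why the conditioning of the constraints plays no role.

**Proposition 4.** Let $\theta\in[-\rho,\rho]^n$, and let $\hat\theta$ be a grid point with $\|\theta-\hat\theta\|_\infty\le h$.

(a) Every basic certificate satisfies $\hat\psi(\hat\theta)\ge g_y(\theta)-\gamma/3$.

(b) If a pattern exists, some certificate with $\|y\|_\infty\ge1/2$ satisfies $g_y(\theta)\ge\hat\psi(\hat\theta)-\gamma/3$.

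*Proof.* If $\|\hat y\|_\infty=1$ and $\|y-\hat y\|_\infty\le3N^2h$, then

$$\big|y_\beta\theta^\beta-\lfloor\hat y_\beta\hat\theta^\beta\rfloor_h\big|\le3N^2h\rho^r+rh\rho^{r-1}+h\le3rN^2\rho^rh.$$

By Eq. (11), these errors sum to at most $\gamma/3$.

For (a), let $v$ be the basic certificate. Choose cells containing the points $t_S(v)$, and round $y$ to the nearest multiples of $h$. This gives a pattern, with $v$ satisfying conditions 1 and 2 at every node. For (b), apply Proposition 3 to an optimal pattern and note that $3N^2h\le1/2$. ■

A *tree automaton* is a finite list of the allowed combinations of a node's state, its label and its children's states. It accepts a labeled tree if states can be assigned in agreement with the list, with an accepting state at the root.

**Proposition 5.** Each of the following can be done in time $(N\rho/h)^{O(w)}\operatorname{poly}(L)$:

(a) maximize $\hat\psi$ over the grid points of a given box;

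(b) construct a tree automaton whose accepted trees correspond one-to-one to the grid points of that box at which $\hat\psi$ is at least a given threshold.

*Proof.* Use the tree of Proposition 2, and label each monomial leaf with the grid values of its parameters, restricted to the box. The state at a node $S$ records:

- the name of the node and the cell $Z_S$;
- the values of the parameters shared at $S$;
- the sum of the terms of (M) that belong to $S$;
- whether $|\hat y_\beta|=1$ for some $\beta\in S$.

By Proposition 2, there are $(N\rho/h)^{O(w)}$ states.

A leaf state is allowed if it agrees with the label and with condition 2, for some $\hat y_\beta\in h\mathbb Z\cap[-1,1]$ in the case of a monomial. At an inner node we require condition 1, agreement of the three states on any parameter recorded more than once, and the correct update of the last two items. At the root we require condition 3.

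All occurrences of a parameter then have the same value. Indeed, the parameter is shared at every node on the path between two occurrences, except possibly the highest one. Thus the allowed assignments describe exactly the pairs of a grid point and a pattern.

A bottom-up pass followed by backtracking gives (a). Testing the sum at the root gives (b). The pattern appears only in the states, so each grid point corresponds to one labeled tree. ■

### Algorithm for the failure probability

We use the following theorem of Arenas et al. [15, Theorem 1.3 in the arXiv version]. Given a tree automaton and a tree size, the number of accepted trees of that size can be estimated to relative error $\varepsilon$ with probability $1-\eta$. The time is polynomial in the two sizes, $1/\varepsilon$ and $\log(1/\eta)$. Conditioned on success, each call to a polynomial-time sampler returns a uniformly random accepted tree, or reports failure with probability at most $1/2$.

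Choose the least integer $\rho\ge1$ with $2ne^{-\rho^2/2}\le\varepsilon\alpha$, and put $s=1/(2\kappa n\rho)$. Take the largest mesh that satisfies Eq. (11) and $h\le\varepsilon/(\kappa n\rho)$. Define

$$W=\bigcup\big\{\hat\theta+[0,h)^n\ \big|\ \hat\theta\in h\mathbb Z^n\cap[-\rho,\rho)^n,\ \hat\psi(\hat\theta)\ge-\gamma/3\big\}.\tag{13}$$

The next proposition shows that $W$ covers almost all failures and is only polynomially more likely than failure itself.

**Proposition 6.** We have $p-\varepsilon\alpha\le\Pr(W\setminus R)\le p$ and $\Pr(W)\le ep/\gamma$.

*Proof.* By Proposition 4(a), $W$ contains every infeasible point of $[-\rho,\rho)^n$. Each parameter has variance at most one, so the complement of this cube has probability at most $\varepsilon\alpha$. This proves the first claim.

Let $\xi$ be uniform on the ball of radius $s$ centered at the origin. By Propositions 4(b) and 1, every $\theta\in W$ satisfies $\Pr_\xi(\theta+\xi\notin R)\ge\gamma$.

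The density $\varphi$ of $\theta$ is proportional to $e^{-V}$, where $V(\theta)=\theta^T\Omega\theta/2$. For $\theta\in W$,

$$V(\theta+\xi)-V(\theta)\le\kappa\rho\sqrt n\,s+\kappa s^2/2\le1.$$

Consequently,

$$\gamma\Pr(W)\le\mathbb E_\xi\int_W\mathbf 1[\theta+\xi\notin R]\,\varphi(\theta)\,d\theta\le e\,\mathbb E_\xi\int_{\mathbb R^n}\mathbf 1[\theta+\xi\notin R]\,\varphi(\theta+\xi)\,d\theta=ep.\qquad■$$

To express probabilities as counts, write $V=\sum_{\beta\in H}\omega_\beta\theta^\beta$. Each term has absolute value at most $\kappa\rho^2$ on the grid. For some $\ell_1=O(\kappa\rho^2+\log(N/\varepsilon))$, we can therefore compute positive integers $I_\beta(\hat\theta)\le2^{2\ell_1}$, depending only on the parameters in $\beta$, such that

$$\big|\ln\big(2^{-\ell_1}I_\beta(\hat\theta)\big)+\omega_\beta\hat\theta^\beta\big|\le\varepsilon/N.\tag{14}$$

The procedure is as follows.

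**Step 1:** Construct the automaton of Proposition 5 for the grid points in Eq. (13). If there are none, return $\hat p=0$.

**Step 2:** Below each monomial leaf, attach a path of $2\ell_1$ nodes labeled with bits. Let the automaton check that these bits represent an integer smaller than $I_\beta(\hat\theta)$.

**Step 3:** Compute an estimate $\hat\nu$ of the number $\nu$ of accepted trees, to relative error $\varepsilon$.

**Step 4:** Sample $O\big((\varepsilon\gamma)^{-2}\log(1/\eta)\big)$ accepted trees. For each one, draw a uniform point in its cell $\hat\theta+[0,h)^n$, using $\ell_2\ge m+\log_2(nr/(\varepsilon\gamma))$ random bits per coordinate. Test each point by linear programming, and let $\hat q$ be the fraction that are infeasible.

**Step 5:** Return $\hat p=\zeta\hat\nu\hat q$, where $\zeta=h^n2^{-\ell_1|H|}(2\pi)^{-n/2}\sqrt{\det\Omega}$ is evaluated to relative error $\varepsilon$.

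*Proof of Theorem 1.* All accepted trees have the same size, and a cell of $W$ corresponds to $\prod_\beta I_\beta(\hat\theta)$ of them. Let $\mu$ be the measure that spreads the mass $\zeta\prod_\beta I_\beta(\hat\theta)$ uniformly over that cell. Then $\mu(W)=\zeta\nu$.

Within a cell, $V$ varies by at most $\kappa n\rho h\le\varepsilon$. Together with Eq. (14), this shows that the density of $\mu$ is within a factor $e^{2\varepsilon}$ of $\varphi$ on $W$. With infinite precision, a sample in Step 4 would be infeasible with probability $q=\mu(W\setminus R)/\mu(W)$.

To bound the effect of finite precision, round the coordinates of an exact sample one at a time. On an axis-parallel line, membership in $R$ can change only at a root of some basic $g_y$ that does not vanish identically on the line. There are at most $r2^m$ such roots. Rounding one coordinate matters only if its subinterval, one of $2^{\ell_2}$ equally likely ones, contains a root. Thus rounding changes the outcome with probability at most

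$$nr2^{m-\ell_2}\le\varepsilon\gamma.\tag{15}$$

Divide the error probability $\eta$ between Steps 3 and 4. Hoeffding's inequality then gives $|\hat q-q|\le2\varepsilon\gamma$ with the required confidence. By Proposition 6,

$$|\mu(W)\hat q-\mu(W\setminus R)|\le2\varepsilon\gamma\,\mu(W)=O(\varepsilon p),\qquad|\mu(W\setminus R)-p|\le O(\varepsilon p)+\varepsilon\alpha.$$

Hence $|\hat p-p|=O(\varepsilon)\max\{p,\alpha\}$. The same bound holds if $W$ is empty. Dividing $\varepsilon$ by a constant gives the stated accuracy.

Finally, $\rho$, $1/\gamma$, $1/h$, $\ell_1$ and the least allowed $\ell_2$ are polynomial in $N\kappa\log(1/\alpha)/\varepsilon$. The states added in Step 2 need only record the leaf, its label, the position on the path and the result of the comparison so far. The running time follows from Proposition 5 and the counting theorem. ■

### Algorithm for the flexibility index

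Put $\rho=1$ and $s=\varepsilon/(2\kappa)$, and take the largest mesh allowed by Eq. (11). A trial value $\delta>0$ is tested as follows.

**Step 1:** Substitute $\delta\theta$ for $\theta$ in Eq. (5). This preserves subharmonicity and the model graph.

**Step 2:** For the scaled system, maximize $\hat\psi$ over the grid points of $T(1)$.

**Step 3:** The test *fails* if the maximum exceeds $\gamma/2$, and *passes* otherwise.

**Proposition 7.** A failed test yields an infeasible point of $T(\delta)$. If the test passes, then $T((1-\varepsilon)\delta)\subseteq R$.

*Proof.* We may assume $\delta=1$. If the test fails, Proposition 4(b) gives a certificate that is positive at the maximizer.

Conversely, suppose that $g_y(\theta)>0$ for a basic certificate and some $\theta\in T(1-\varepsilon)$. Proposition 1 gives a point $\theta'$ within distance $s$ of $\theta$ with $g_y(\theta')\ge\gamma$. Round $\theta'$ to a grid point $\hat\theta$. Since $h\le s$, both points differ from $\theta$ by at most $\varepsilon/\kappa$ in each coordinate, so they lie in $T(1)$. Proposition 4(a) gives $\hat\psi(\hat\theta)\ge2\gamma/3$, and the test fails. ■

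*Proof of Theorem 2.* We first bound $F$. Let $y_0$ denote the constant coefficient of a certificate. If some basic certificate has $y_0\ge0$, Proposition 1 gives infeasible points arbitrarily near the origin, and $F=0$. Otherwise, all have $y_0\le-1/U$. Since $|g_y-y_0|\le N\delta$ on $T(\delta)$ for $\delta\le1$, we then have $F\ge\delta_{\min}=1/(NU)$.

In the latter case, $F=\infty$ if all basic $g_y$ are constant. Suppose that one is not. Let $\gamma_1$ be the value of Eq. (7) for $\rho=1$ and $s=1/\kappa$, and put $\delta_{\max}=U/\gamma_1$. The polynomial $g_y(\delta_{\max}\theta)$ has a coefficient of absolute value at least $1/\gamma_1$. After normalization, its value at the origin is at least $-\gamma_1$. By Proposition 1 it is positive somewhere in $T(1)$, so $F\le\delta_{\max}$.

A failed test at $\delta_{\min}/2$ therefore means $F=0$, and a passed test at $4\delta_{\max}$ means $F=\infty$. Otherwise, bisect between a value $\delta_1$ that passes and a larger value $\delta_2$ that fails, until $\delta_1\ge(1-\varepsilon)\delta_2$. The outcomes need not be monotone in $\delta$.

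By Proposition 7, $F^L=(1-\varepsilon)\delta_1$ and $F^U=\delta_2$ are valid bounds, and $F^L\ge(1-2\varepsilon)F^U$. The number of tests and their bit lengths are polynomial in $L$ and $\log(\kappa/\varepsilon)$. Halving $\varepsilon$ and applying Proposition 5 completes the proof. ■

### Design under uncertainty

Both algorithms produce exactly infeasible points, which can serve as cuts in a design problem.

**Corollary 1.** Let the constant terms in Eq. (5) be rational affine functions of a design $d$ in a rational polytope $D$. The polytope may include a bound on a linear cost, and no sparsity in $d$ is required.

(a) Under the assumptions and within the time bound of Theorem 2, one can find $d\in D$ with $F(d)\ge1-\varepsilon$, or show that no $d\in D$ has $F(d)\ge1$.

(b) Under the assumptions of Theorem 1, there is a number $K=\operatorname{poly}(L,\kappa,\log(1/\alpha))$ with the following property. If some $d^*\in D$ has $p(d^*)\le\alpha/K$, then a design $d\in D$ with $p(d)\le\alpha$ can be found with probability at least $3/4$, in time $(N\kappa\log(1/\alpha))^{O(w)}\operatorname{poly}(L)$.

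*Proof.* See Appendix C.

For comparison, the scenario approach [18] uses a number of samples proportional to $1/\alpha$.

## Examples

### Low dimensional problem

Consider $\theta_2^2-\theta_1^2-1\le0$ with unit deviations. The Hessian has trace zero, so both theorems apply. The index is $F=1$, with critical points $(0,\pm1)$. Every vertex of every $T(\delta)$ is feasible, so a search over vertex directions would report $F=\infty$.

### Planning of a process network

The planning model in [6] has ten chemicals. Its nonlinear terms are products of a demand and one of seven uncertain coefficients, and these products are harmonic.

Replace the cumulative sums in that model by inventory variables and one-period balances. For each period, form a bag containing all vertices of that period, the ten preceding inventories and the seven coefficients. The resulting width does not depend on the number of periods. This remains true for first-order autoregressive demands, if each bag also contains the preceding demands and their products with the current ones. For bounded $\kappa$, both algorithms are thus polynomial in the horizon.

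### Security constrained unit commitment problem

In the unit commitment model of [6], the periods are linked only by ramp limits, one cost inequality and one emission inequality. Let each bag contain the vertices of one period, the preceding power outputs and those two inequalities. The width is linear in the number of generators and again independent of the horizon. The quadratic cost terms are convex, so Eq. (6) holds.

## Conclusions

For subharmonic polynomial systems of fixed degree and bounded treewidth with linear controls, we have given polynomial-time relative approximations of rare failure probabilities and of the flexibility index. The uncertainty must satisfy the conditions of Theorems 1 and 2. Tractability comes from the mean value inequality and does not require a vertex solution. Theorem 3 shows that, under standard complexity assumptions, no further polynomial term can be admitted and the exponent must grow linearly with the width.

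These are worst-case complexity results. The meshes used in the proofs are too fine to compete with existing solvers on models of the size considered in [6], and no computational experiments are reported. Products of uncertain parameters with controls are not covered. We also do not know whether the factor $K$ in Corollary 1(b) can be removed.

## Notation

- $E$ = index set of a certificate
- $F$, $p$ = flexibility index, failure probability
- $g_y$ = polynomial of the certificate $(\lambda,y)$
- $H$, $r$ = set of monomials, degree bound
- $h$, $\rho$ = mesh and half-width of the grid
- $L$ = bit length of the data
- $N$, $w$ = number of vertices and treewidth bound of the model graph
- $P$ = polytope of bounded certificates
- $W$ = sampling region
- $\gamma$, $s$ = margin and radius in Proposition 1
- $\kappa$ = bound on the conditioning of the uncertainty
- $\hat\psi$ = value of the master problem

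## Literature Cited

1. Swaney RE, Grossmann IE. An index for operational flexibility in chemical process design. Part I. *AIChE J.* 1985;31(4):621-630.
2. Straub DA, Grossmann IE. Integrated stochastic metric of flexibility for systems with discrete state and continuous parameter uncertainties. *Comput Chem Eng.* 1990;14(9):967-985.
3. Pistikopoulos EN, Mazzuchi TA. A novel flexibility analysis approach for processes with stochastic parameters. *Comput Chem Eng.* 1990;14(9):991-1000.
4. Grossmann IE, Floudas CA. Active constraint strategy for flexibility analysis in chemical processes. *Comput Chem Eng.* 1987;11(6):675-693.
5. Zhang Q, Grossmann IE, Lima RM. On the relation between flexibility analysis and robust optimization for linear systems. *AIChE J.* 2016;62(9):3109-3123.
6. Jiang H, Chen B, Grossmann IE. New algorithm for the flexibility index problem of quadratic systems. *AIChE J.* 2018;64(7):2486-2499.
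7. Eisenbrand F, Rothvoss T, Russo M, Skorupinski R. Optimal zonotope containment via adaptive Gaussian sampling. arXiv:2605.04183, 2026.
8. Karp RM, Luby M, Madras N. Monte-Carlo approximation algorithms for enumeration problems. *J Algorithms.* 1989;10(3):429-448.
9. Owen AB, Maximov Y, Chertkov M. Importance sampling the union of rare events with an application to power systems analysis. *Electron J Stat.* 2019;13(1):231-254.
10. Blanchet J, Li J, Nakayama MK. Rare-event simulation for distribution networks. *Oper Res.* 2019;67(5):1383-1396.
11. Bienstock D, Muñoz G. LP formulations for polynomial optimization problems. *SIAM J Optim.* 2018;28(2):1121-1150. arXiv:1501.00288.
12. Del Pia A, Khajavirad A. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.
13. Brudnyi YuA, Ganzburg MI. On an extremal problem for polynomials in *n* variables. *Math USSR Izv.* 1973;7(2):345-356.
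14. Awerbuch B, Kleinberg R. Online linear optimization and adaptive routing. *J Comput Syst Sci.* 2008;74(1):97-114.
15. Arenas M, Croquevielle LA, Jayaram R, Riveros C. When is approximate counting for conjunctive queries tractable? *Proc STOC.* 2021. arXiv:2005.10029.
16. Korhonen T. A single-exponential time 2-approximation algorithm for treewidth. *Proc FOCS.* 2021.
17. Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? *J Comput Syst Sci.* 2001;63(4):512-530.
18. Calafiore G, Campi MC. Uncertain convex programs: randomized solutions and confidence levels. *Math Program.* 2005;102(1):25-46.
19. Grötschel M, Lovász L, Schrijver A. *Geometric Algorithms and Combinatorial Optimization.* Springer; 1988.
20. Mangasarian OL, Shiau TH. A variable-complexity norm maximization problem. *SIAM J Algebraic Discrete Methods.* 1986;7(3):455-461.
21. Schaefer TJ. The complexity of satisfiability problems. *Proc STOC.* 1978:216-226.

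## Appendix A: Proof of Proposition 1

The Brudnyi–Ganzburg inequality [13] states that if $C\subset\mathbb R^n$ is a convex body, $C'\subseteq C$ has positive measure, and $g$ has degree at most $r$, then

$$\sup_C|g|\le\left(\frac{4n\operatorname{vol}C}{\operatorname{vol}C'}\right)^r\sup_{C'}|g|.\tag{A1}$$

Let $G_\infty$ and $G_1$ be the maximum and the mean of $|g|$ on the ball. The set where $|g|\le2G_1$ fills at least half of the ball, so

$$G_\infty\le2(8n)^rG_1.\tag{A2}$$

Every point of $[-1,1]^n$ is within distance $2\rho\sqrt n$ of $\theta$. Applying the one-dimensional case of Eq. (A1) on lines through $\theta$ gives

$$\sup_{[-1,1]^n}|g|\le(8\rho\sqrt n/s)^rG_\infty.$$

By Markov's inequality for polynomials, each partial differentiation increases the supremum on this cube by a factor of at most $r^2$. Thus every coefficient is at most $r^{2r}$ times that supremum in absolute value. It follows that

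$$\frac12\le2\left(\frac{64r^2n^{3/2}\rho}{s}\right)^rG_1,\qquad\text{and hence}\qquad G_1\ge4\gamma.$$

Let $\mathbb E$ denote the mean over the ball. Subharmonicity gives $\mathbb Eg\ge g(\theta)\ge-\gamma\ge-G_1/4$. If $q$ is the fraction of the ball on which $g\ge\gamma$, then

$$\frac38G_1\le\frac{G_1+\mathbb Eg}{2}=\mathbb E\max\{g,0\}\le\gamma+qG_\infty\le\frac14G_1+qG_\infty.$$

By Eq. (A2), $q\ge1/(16(8n)^r)\ge\gamma$. ■

## Appendix B: Proof of Proposition 2

For each vertex of the model graph, attach a new singleton leaf to a bag that contains it. Split bags into copies until the decomposition is a rooted binary tree. Delete the branches that contain no singleton leaf from $E$, and suppress nodes with one child. The result has leaf set $E$ and fewer than $2N$ nodes.

Both claims are trivial at the root. Any other node $S$ comes from an edge of the decomposition. This edge divides all vertices into two sides, according to the positions of their singleton leaves. Let $X$ be the intersection of the two bags at the edge, so that $|X|\le w+1$. Every graph edge between the two sides meets $X$: some bag contains both endpoints, so one endpoint appears in bags on both sides.

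The rows of $M$ are indexed by controls and monomials. Consider a row $u$ other than the constant monomial. Its nonzero entries lie in the columns of the inequalities adjacent to $u$ and, if $u$ is a monomial, in column $u$. For $Mv=0$, we therefore have

$$\sigma_S(v)_u=\pm\sum_jM_{uj}\lambda_j,$$

where $j$ runs over the adjacent inequalities on the side opposite to $u$. If $u\notin X$, all these $j$ belong to $X$.

Thus $\sigma_S(v)$ is a linear function of the multipliers $\lambda_j$ with $j\in X$, its entries in the rows belonging to $X$, and its entry in the constant row. These are at most $w+2$ numbers.

Finally, a shared parameter $\theta_i$ occurs in a monomial on the side opposite to the vertex $\theta_i$. Hence $X$ contains either $\theta_i$ or that monomial. Each monomial in $X$ contains at most $r$ parameters, which proves the second claim. ■

## Appendix C: Proof of Corollary 1

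Write the inequalities as $g_j(\theta)+b_j^Tz+e_j^Td\le0$. If $\theta$ is infeasible for $d$, linear programming finds a vertex of

$$\Big\{\lambda\ge0\ \Big|\ B^T\lambda=0,\ \sum_j\lambda_j=1\Big\}$$

such that $d$ violates

$$\sum_j\lambda_j\big(g_j(\theta)+e_j^Td\big)\le0.\tag{C1}$$

This cut is valid for every design for which $\theta$ is feasible. For the points produced by our algorithms, its bit length has a polynomial bound independent of $d$, because $\rho$, $h$ and $\ell_2$ do not depend on the constraint coefficients.

Nonemptiness of a polyhedron whose inequalities have bounded bit length can be decided in polynomial time from a separation oracle [19, Theorem 6.4.1]. We also query any point that this algorithm outputs. If every query is answered with a violated inequality, the run is a valid run for the polyhedron defined by those answers, which must then be empty. Queries outside $D$ are answered with an inequality of $D$.

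(a) At a query $d\in D$, run the test of Proposition 7 with $\delta=1$. If it passes, return $d$. Otherwise, answer with Eq. (C1), which is valid for all designs with $F\ge1$. If no design is returned, no such design exists.

(b) At a query $d\in D$, apply Theorem 1 with accuracy $1/4$ and internal accuracy at most $1/8$. Choose $\eta$ so that all calls succeed with total probability at least $7/8$. If $\hat p\le\alpha/2$, then $p(d)\le\alpha$, and we return $d$. Otherwise, $p(d)\ge\alpha/4$ and some sample was infeasible. We answer with its cut.

In any call with $p(d)\ge\alpha/4$, Proposition 6 gives $\Pr(W)\ge\alpha/8$. The density comparison and the rounding bound in Eq. (15) also apply to the feasible region of $d^*$. Hence each sample of that call is infeasible for $d^*$ with probability at most

$$O\big(p(d^*)/\alpha\big)+nr2^{m-\ell_2}=O(1/K)+nr2^{m-\ell_2}.$$

The total number of samples in Step 4 is polynomial in $L$, $\kappa$, $\log(1/\alpha)$ and $\ell_2$. We can therefore choose first $\ell_2$ and then $K$, both polynomially bounded, so that these probabilities sum to at most $1/8$. With probability at least $3/4$, all calls succeed and no cut excludes $d^*$. A design must then be returned. ■

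## Appendix D: Proof of Theorem 3

We adapt the classical reduction from Partition to norm maximization [20]. Let $\Gamma$ be an integer $k\times n$ matrix, $n\ge2$, with entries at most $a\ge1$ in absolute value. Call $\Gamma$ *solvable* if $\Gamma x=0$ for some $x\in\{-1,1\}^n$. For $k=1$, this is the NP-complete Partition problem. Put

$$X=\{x\in[-1,1]^n\mid\Gamma x=0\}.$$

Suppose that $\Gamma$ is not solvable, and round $x\in X$ to a nearest sign vector $x'$. Then $1\le\|\Gamma x'\|_\infty\le a\|x'-x\|_1=a(n-\|x\|_1)$. Therefore,

$$\|x\|_2^2\le\|x\|_1\le n-1/a,\qquad\forall x\in X.\tag{D1}$$

For a polynomial $\chi$, consider the system with controls $z\in\mathbb R^k$ and $z'\in\mathbb R^n$:

$$\pm\big(\theta_i-(\Gamma^Tz)_i\big)\le z_i'\quad(i=1,\dots,n),\qquad\sum_iz_i'+\chi(\theta)\le0.\tag{D2}$$

By linear programming duality, $\theta$ is feasible if and only if

$$\max_{x\in X}x^T\theta+\chi(\theta)\le0.\tag{D3}$$

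**Part (a).** Take $k=1$, pad $\Gamma$ with zeros until $\ell$ divides $n$, and divide the parameters into groups of size $\ell$. Choose a rational point $u$ with $\nabla^2\phi(u)<0$, and put

$$\alpha=(40an)^{-n},\qquad\rho=2^nn/\alpha.$$

For a group $\theta'$, average $\phi(u+t\Pi\theta')$ over all signed permutation matrices $\Pi$. For $0<t\le1$ and $\|\theta'\|_\infty\le\rho$, Taylor expansion shows that the average is

$$\phi(u)+\frac{t^2\nabla^2\phi(u)}{2\ell}\|\theta'\|_2^2+O\big(t^3\rho^{\deg\phi}\big).$$

Multiply by $\ell/(t^2|\nabla^2\phi(u)|)$, sum over the groups, and add a constant. For a sufficiently small $t$ of polynomial bit length, this gives an allowed polynomial $\chi$ with

$$\left|\chi(\theta)+\frac12\|\theta\|_2^2+\frac n2-\frac1{4a}\right|\le\frac1{8a}\qquad\text{on }[-\rho,\rho]^n.\tag{D4}$$

Deleting $z$ and the last inequality from the model graph leaves components whose size is bounded in terms of $\phi$. Hence the treewidth is bounded by a constant.

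If $\Gamma$ is not solvable, Eq. (D1) gives

$$x^T\theta-\tfrac12\|\theta\|_2^2\le\tfrac12\|x\|_2^2\le\frac n2-\frac1{2a},\qquad\forall x\in X.$$

By Eqs. (D3) and (D4), the whole cube $[-\rho,\rho]^n$ is feasible. Thus $F\ge\rho\ge2^n$, and Chebyshev's inequality gives $p\le n/\rho^2\le2^{-n}\alpha$.

If a sign vector $x$ solves $\Gamma$, the left side of Eq. (D3) is at least $1/(8a)-\|\theta-x\|_2^2/2$ on that cube. The cube of half-width $1/(4an)$ centered at $x$ is therefore infeasible. The normal density exceeds $20^{-n}$ there, so $F\le1$ and $p\ge\alpha$.

**Part (b).** Take $\chi=-n$. Deleting $z$ and the last inequality leaves disjoint four-cycles and isolated vertices, so the treewidth is at most $k+3$. Adding the monomials $\theta_i^2$ required by Theorem 1 does not change this bound.

By Eq. (D3), $F=n/\max_{x\in X}\|x\|_1$. This equals one if $\Gamma$ is solvable and is at least $(1-1/(an))^{-1}$ otherwise. Taking $k=1$ proves (b).

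**Part (c).** By sparsification [17] and the reduction of Schaefer [21], the hypothesis implies the following for some $c>0$. One-in-three satisfiability with $n$ variables and $O(n)$ clauses has no randomized algorithm running in time $O(2^{cn})$.

Encode truth values by $\pm1$ and add a sign variable $x_0$. For each clause, require that its three literals and $x_0$ sum to zero. After a global sign change we may assume $x_0=1$, so these equations are equivalent to the clauses.

Fix $k$, divide the equations into $k$ groups of nearly equal size, and add those in each group with weights $1,5,25,\dots$. Each residual is an integer in $[-4,4]$, so the sign solutions are unchanged. We obtain a matrix $\Gamma$ with $k$ rows and $a=2^{O(n/k)}$.

By the computation in (b), approximating $F$ with $\varepsilon=1/(2an)$ decides whether $\Gamma$ is solvable.

For the probability, take $\chi=-\tau$ with $\tau=4an^2$. Let $\bar\Phi$ be the standard normal tail, and choose a rational $\alpha$ between $\bar\Phi(\tau/\sqrt n)/2$ and $\bar\Phi(\tau/\sqrt n)$. If $\Gamma$ is solvable, then $p\ge\alpha$. Otherwise, apply Eq. (D1) to the at most $3^n$ vertices of $X$. Since $\bar\Phi(t)e^{t^2/2}$ is decreasing,

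$$p\le3^n\,\bar\Phi\Big(\tau\big/\sqrt{n-1/a}\Big)\le3^ne^{-8an^2}\,\bar\Phi\big(\tau/\sqrt n\big)\le\alpha/4.$$

An estimate as in Theorem 1, with $\varepsilon=\eta=1/4$, distinguishes these cases, and $\log(1/\alpha)=O(a^2n^3)$.

In both reductions $w=k+3$, the length $L$ is polynomial in $n$, and the base of the running time is $2^{O(n/k)}\operatorname{poly}(n)$. An exponent $o(w)$ would give time $O(2^{cn})$ for a sufficiently large fixed $k$, a contradiction. ■
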